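# An Elementary Proof of the Spearman-Brown Limit for Random Test Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ellis (2023) proved that the reliability of a test of randomly sampled items, when stepped down to length 1 with the Spearman-Brown formula, converges with probability 1 to a constant, whatever the dimensionality of the item pool. A simpler proof is given here. The true-score variance and the mean error variance of a test form are both averages over pairs of items, and a single counting argument shows that such averages converge. The proof invokes no law of large numbers and no convergence theorem for conditional expectations. It also shows that the original hypothesis of a square integrable bound on the true scores can be omitted.

Keywords: reliability, Spearman-Brown, item sampling, universe score, convergence, elementary proof.

**An Elementary Proof of the Spearman-Brown Limit for Random Test Forms**

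A test consisting of $n$ parallel items, each with reliability $x$, has reliability

$$SB(x,n)=\frac{nx}{1+(n-1)x}$$

(Brown, 1910; Spearman, 1910). Conversely, if the test has reliability $\rho$, then $SB(\rho,1/n)$ recovers the reliability of one item. Items drawn at random from a pool are seldom parallel, and $SB(\rho,1/n)$ then varies from one test form to the next. Ellis (2023) showed that this variation dies out: as items are added, $SB(\rho,1/n)$ converges with probability 1 to a constant determined by the pool. A journal version of that work is Ellis and Sijtsma (2024); the comparisons below are made with the 2023 text only.

A reliability depends on nothing but variances and covariances. Ellis's proof nevertheless establishes convergence of the true scores themselves, and then transfers this convergence to their variances. Can one work with the covariances from the start? This article shows that one can, and that true scores and errors are then covered by the same short argument.

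The next section describes the earlier proof and the classical ideas that will be borrowed. The assumptions and the theorem follow, after which the two proofs are compared. The complete proof is in the appendix.

## Strong Laws and Random Test Forms

Ellis (2023) obtains the limit of the true-score variance in four steps. A lemma of Dawid (1979) shows that the true scores of the sampled items are conditionally independent and identically distributed (i.i.d.). The conditional strong law of Majerek et al. (2005) then makes their mean converge to the universe score. Conditioning on the test form is next replaced by conditioning on the entire infinite sequence of items. Finally, conditional dominated convergence (Billingsley, 1986, Theorem 34.2) carries the limit over to the variances, and this step needs a common bound on the true scores. The error variances require a fifth step, which is an application of the ordinary strong law.

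The present proof replaces these steps by one lemma on averages over item pairs. That lemma is not new as a statement: it follows from the strong law for U-statistics (Hoeffding, 1961). It will be proved directly, however, with three classical devices. These are counting terms with coinciding indices (Hoeffding, 1948), passing to the subsequence of squares (Rajchman, 1932), and filling the gaps by monotonicity after separating positive and negative parts (Etemadi, 1981). The limit is identified through a fact familiar from generalizability theory, namely that the universe-score variance is the expected covariance of two random items (Cronbach et al., 1972). This will be proved as well. The contribution of the article is the observation that these elementary devices yield the whole theorem, under weaker hypotheses.

## Notation and Assumptions

Every assumption in this section belongs to the general assumptions of Ellis (2023).

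**Definition of Item Scores**

Each item $\omega$ in a pool $\Omega$ has an observed score $X_\omega$ with finite variance. For a fixed σ-field $\mathcal F$, such as the one generated by a latent vector of any dimension, the true score is $T_\omega:=\mathbb E(X_\omega|\mathcal F)$ and the error score is $E_\omega:=X_\omega-T_\omega$. Write

$$c(\omega,\upsilon):=\operatorname{cov}(T_\omega,T_\upsilon),\qquad \tau^2(\omega):=\operatorname{var}(T_\omega),\qquad \varepsilon^2(\omega):=\operatorname{var}(E_\omega).$$

The errors are assumed to be conditionally independent given $\mathcal F$. Since $\mathbb E(E_\omega|\mathcal F)=0$, they are uncorrelated with each other and with all true scores. No other use will be made of conditional independence.

**Assumption of Item Sampling**

The selected items $R_1,R_2,\dots$ are i.i.d. with distribution $Q$ on $\Omega$, and they are distinct with probability 1. They are drawn independently of $\mathcal F$ and of the item scores, so that conditioning on $R_1=\omega_1,\dots,R_n=\omega_n$ amounts to substituting the fixed items $\omega_1,\dots,\omega_n$. As in Ellis (2023), measurability of the selected scores and of their moments is understood to be part of the model.

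**Assumptions on Moments**

It is assumed that $\varepsilon^2(\omega)>0$ for all $\omega$, and that $T_{R_1}$, $\tau^2(R_1)$ and $\varepsilon^2(R_1)$ have finite second moments.

**Definition of Universe Scores and Reliability**

The universe score is $T_\infty:=\mathbb E(T_{R_1}|\mathcal F)$, which is square integrable because $T_{R_1}$ is. The test form $\boldsymbol S_n:=(R_1,\dots,R_n)$ has observed score $X_{\boldsymbol S_n}:=\sum_{i=1}^n X_{R_i}/n$, true score $T_{\boldsymbol S_n}:=\sum_{i=1}^n T_{R_i}/n$, and reliability

$$\rho(\boldsymbol S_n):=\frac{\operatorname{var}(T_{\boldsymbol S_n}|\boldsymbol S_n)}{\operatorname{var}(X_{\boldsymbol S_n}|\boldsymbol S_n)}.$$

## Theorem on Reliabilities of Long Test Forms

**Theorem.** *Under the assumptions of the previous section, with probability 1,*

$$\lim_{n\to\infty}SB\left(\rho(\boldsymbol S_n),\frac1n\right)=\frac{\operatorname{var}(T_\infty)}{\operatorname{var}(T_\infty)+\mathbb E(\varepsilon^2(R_1))}.$$

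The idea of the proof is as follows. The stepped-down reliability equals $v_n/(v_n+e_n)$, where $v_n$ and $e_n$ are the averages of $c(R_i,R_j)$ and $\varepsilon^2(R_i)$ over all $n^2$ pairs $(i,j)$. Two pairs without a common index are independent. In a long test nearly all pairs of pairs are of this kind, and therefore both averages settle down.

Ellis (2023) reaches the same conclusion under the additional hypothesis that $|T_\omega|<T_{\max}$ for all $\omega$, with $T_{\max}$ square integrable. That hypothesis can fail even in a one-factor model. Suppose that $T_\omega=a_\omega\Theta$ with $\Theta$ standard normal, that the loadings $a_\omega$ are exponentially distributed over the pool with mean 1, and that all error variances equal 1. The loadings are unbounded, so no $T_{\max}$ exists. The present theorem still applies, with $T_\infty=\Theta$ and limit $1/2$.

> **Corollary.** *If* $\operatorname{var}(T_\infty)>0$, *then with probability 1,* $n(1-\rho(\boldsymbol S_n))\to\mathbb E(\varepsilon^2(R_1))/\operatorname{var}(T_\infty)$, *and in particular* $\rho(\boldsymbol S_n)\to1$.

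To see this, denote the stepped-down reliability by $r_n$ and its limit by $r>0$. Then $\rho(\boldsymbol S_n)=SB(r_n,n)$, and hence $n(1-\rho(\boldsymbol S_n))=n(1-r_n)/(1+(n-1)r_n)\to(1-r)/r$.

## Discussion

The Spearman-Brown limit has been derived from one lemma, applied twice. The earlier proof rests on four cited results: a conditional independence lemma, a conditional strong law, conditional dominated convergence, and the ordinary strong law. None of these is used here. Apart from the definition of conditional expectation, the tools are the Cauchy-Schwarz inequality and the Fubini-Tonelli theorem. No limit is ever taken inside a variance, which is why the bound $T_{\max}$ disappears.

One could also reach the theorem by quoting the strong law for U-statistics, or the strong law for Banach-space-valued variables (Mourier, 1953), but the work would then be done by a deeper result. Likewise, the recent short proofs of the ordinary strong law (Curien, 2022; Diskin & Kireeva, 2026) would shorten one ingredient of the earlier argument, while the passage from scores to variances would remain.

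Some argument for almost sure convergence is unavoidable. If all items share one true score with variance 1, the stepped-down reliability is $1/(1+\sum_{i=1}^n\varepsilon^2(R_i)/n)$, and the theorem is exactly the strong law for the variables $\varepsilon^2(R_i)$. The proof of the lemma is the classical proof of this special case, written with two indices instead of one. Thus a pool of arbitrary dimensionality takes hardly more work than a pool with identical true scores.

# Appendix

The lemma on averages over item pairs comes first. The theorem is then restated and derived from it.

**Lemma.** *Let $h$ be a measurable real function on $\Omega\times\Omega$, and write $h_{ij}:=h(R_i,R_j)$. If $h_{11}$ and $h_{12}$ have finite second moments, then with probability 1,*

$$H_n:=\frac1{n^2}\sum_{i,j=1}^n h_{ij}\;\to\;\mu:=\mathbb E(h_{12}).$$

**Proof of the Lemma.** By treating the positive and negative parts of $h$ separately, we may assume $h\ge0$. Let $K$ be the larger of $\mathbb E[(h_{11}-\mu)^2]$ and $\mathbb E[(h_{12}-\mu)^2]$. Then

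$$\mathbb E[(H_n-\mu)^2]=\frac1{n^4}\sum_{i,j,k,l=1}^n\mathbb E[(h_{ij}-\mu)(h_{kl}-\mu)]\le\frac{6K}{n}.$$

Indeed, a term with four distinct indices is zero by independence. There are at most $\binom42n^3=6n^3$ other terms, and each is at most $K$ by the Cauchy-Schwarz inequality.

It follows that $\sum_m(H_{m^2}-\mu)^2$ has expectation at most $6K\sum_m m^{-2}<\infty$. With probability 1 this series is therefore finite, and so $H_{m^2}\to\mu$. Since $h\geq 0$, the sum $n^2H_n$ is nondecreasing in $n$. Hence, for $m^2\le n\le(m+1)^2$,

$$\left(\frac m{m+1}\right)^4H_{m^2}\le H_n\le\left(\frac{m+1}m\right)^4H_{(m+1)^2},$$

and both bounds tend to $\mu$. ∎

**Theorem.** *Under the assumptions of the section "Notation and Assumptions", with probability 1,*

$$\lim_{n\to\infty}SB\left(\rho(\boldsymbol S_n),\frac1n\right)=\frac{\operatorname{var}(T_\infty)}{\operatorname{var}(T_\infty)+\mathbb E(\varepsilon^2(R_1))}.$$

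**Proof of the Theorem.** Put

$$v_n:=\operatorname{var}(T_{\boldsymbol S_n}|\boldsymbol S_n)=\frac1{n^2}\sum_{i,j=1}^n c(R_i,R_j),\qquad e_n:=\frac1n\sum_{i=1}^n\varepsilon^2(R_i)=\frac1{n^2}\sum_{i,j=1}^n\varepsilon^2(R_i).$$

The selected items are distinct, and errors are uncorrelated with each other and with true scores. Therefore $\rho(\boldsymbol S_n)=v_n/(v_n+e_n/n)$. Because $SB(x,1/n)=x/(x+n(1-x))$, this gives

$$SB\left(\rho(\boldsymbol S_n),\frac1n\right)=\frac{v_n}{v_n+e_n}.\tag{A1}$$

Apply the Lemma to $h(\omega,\upsilon)=\varepsilon^2(\omega)$ and to $h=c$. Its moment conditions hold by assumption, in the second case because $2|c(\omega,\upsilon)|\le\tau^2(\omega)+\tau^2(\upsilon)$. Thus, with probability 1,

$$e_n\to\mathbb E(\varepsilon^2(R_1))>0\qquad\text{and}\qquad v_n\to\mathbb E(c(R_1,R_2)).\tag{A2}$$

It remains to identify the last limit. For every square integrable $\mathcal F$-measurable variable $Y$,

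$$\int\operatorname{cov}(T_\omega,Y)\,dQ(\omega)=\mathbb E[T_{R_1}(Y-\mathbb E(Y))]=\operatorname{cov}(T_\infty,Y).$$

The first equality holds because $R_1$ is drawn independently of $\mathcal F$, and the second because $T_\infty=\mathbb E(T_{R_1}|\mathcal F)$. Taking first $Y=T_\upsilon$ and then $Y=T_\infty$ yields

$$\mathbb E(c(R_1,R_2))=\int\operatorname{cov}(T_\infty,T_\upsilon)\,dQ(\upsilon)=\operatorname{var}(T_\infty).$$

Inserting the limits (A2) into (A1) completes the proof. ∎
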